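\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathsf T}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Iv}{I_{\mathrm v}}
\newcommand{\Ie}{I_{\mathrm e}}
\newcommand{\eps}{\varepsilon}

\title{Existence of a limit constant for Steiner trees\\ and multi-level Steiner trees on random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Give the edges of the complete graph on $n$ vertices independent exponential costs. The cost of a minimum Steiner tree is known asymptotically when every vertex is a terminal (Frieze) and when $o(n)$ vertices are terminals (Bollob\'as, Gamarnik, Riordan and Sudakov). When the terminals form a fixed fraction of the vertices, even the existence of a limit has, to our knowledge, remained open.

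We prove that the limit exists. The result extends to multi-level Steiner trees with a fixed number of priorities of fixed frequencies. The cost of an edge at each rate may be its exponential cost times a random factor that is bounded above and below. The optimum per vertex also converges on the union of $d\ge2$ random permutations, with independent cost vectors drawn from any fixed distribution of finite support. Both results follow from a general theorem on this sparse model. If each vertex takes one of finitely many values and the objective is a Lipschitz function of the neighbourhood frequencies, then the normalized optimum converges. No convexity or correlation decay is assumed. We do not determine the values of the limits.
\end{abstract}

\section{Introduction}

In the multi-level Steiner tree problem, more important terminals have to be joined by better edges. The problem is also known as the priority Steiner tree or quality-of-service multicast tree problem~\cite{CNS,CGNS}. We use the formulation of Ahmed et al.~\cite{Ahmed}.

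\begin{definition}[Multi-level Steiner tree (MLST)]
An instance is a graph with priorities $P(v)\in\{0,\dots,\ell\}$ and edge costs $0\le c_1(e)\le\dots\le c_\ell(e)$. Vertices of positive priority are \emph{terminals}. An MLST is a tree containing the terminals, with rates $y(e)\in\{1,\dots,\ell\}$, in which each edge between terminals $u$ and $v$ has rate at least $\min\{P(u),P(v)\}$. Its cost is $\sum_e c_{y(e)}(e)$, and $\OPT$ denotes the least such cost.
\end{definition}

Equivalently, after rooting the tree at a terminal of highest priority, each terminal $v$ must reach the root at rate at least $P(v)$. Any subgraph containing such paths can be pruned to an MLST by repeatedly deleting a lowest-rate edge from a cycle.

Ahmed et al.\ compare their Kruskal-based algorithm with exact optima on random graphs in which a fixed fraction of the vertices has each priority. They find that the ratio hardly depends on the number of vertices. This raises a more basic question: does the optimum itself settle down as the graph grows? We study it mainly in the following model.

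\begin{definition}[Complete random instance]\label{def:model}
Fix a distribution $\alpha$ on $\{0,\dots,\ell\}$ with $\alpha_\ell>0$, a constant $\bar b$, and a random vector $b$ with $1\le b_1\le\dots\le b_\ell\le\bar b$. On the complete graph $K_n$, draw priorities from $\alpha$ and put $c_i(e)=\xi_e\,b_i(e)$. Here $\xi_e$ is exponential with mean $1$, $b(e)$ is a copy of $b$, and all choices are independent.
\end{definition}

The choice $b_i=i$ gives proportional costs. The choice $\ell=b_1=1$ gives the classical random Steiner tree problem.

\subsection{Related work}

Frieze~\cite{Frieze} proved that the cost of a random minimum spanning tree tends to $\zeta(3)$. Bollob\'as et al.~\cite{BGRS} showed that a Steiner tree on $k=o(n)$ terminals costs $(1+o(1))(k-1)\log(n/k)/n$, and left the case $k=\Theta(n)$ open. Later work treats depth constraints~\cite{AFW} and worst-case terminals~\cite{DG}, and gives non-rigorous cavity predictions~\cite{Bayati}. We know of no earlier proof that a limit exists in the linear regime.

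There are two standard ways to prove such limits. Local weak convergence succeeds for matchings, through linear programming~\cite{Aldous} or correlation decay~\cite{Wastlund}. Interpolation~\cite{BGT,Salez} succeeds for independent sets and maximum cuts. It needs a convexity hypothesis, which roughly says that neighbouring vertices repel each other. A Steiner vertex is useful only if its neighbours are used too, and we see no way to verify that hypothesis here. Convergence without such a hypothesis is closely related to the local-global convergence problem of Hatami, Lov\'asz and Szegedy~\cite{HLS}.

Our proof uses tools from two other areas. The first is the counting of labelled graphs with given neighbourhood frequencies. It underlies Bowen's $f$-invariant~\cite{Bowen} and the study of typical processes on trees~\cite{BS,BBS}. The second is the analysis of planted models by the Aizenman--Sims--Starr scheme~\cite{ASS} and pinning~\cite{Montanari}. Coja-Oghlan et al.~\cite{CKPZ} bound the divergence of a planted model from the uniform one in this way, and prove a matching lower bound under a convexity hypothesis. Dominguez and Mourrat~\cite{DM} relate the limit, assuming that it exists, to fixed points of belief propagation.

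\subsection{Our contributions}

We prove that $\OPT$ converges to a constant in the model of Definition~\ref{def:model} (Theorem~\ref{thm:complete}). We prove the same for $\OPT/n$ on random regular graphs formed by $d\ge2$ permutations, with finitely many possible cost vectors (Theorem~\ref{thm:regular}). The second result covers both cost distributions used in~\cite{Ahmed}, though not the graph generators used there. Both follow from Theorem~\ref{thm:general}, which gives convergence for every local objective on the permutation model.

To prove Theorem~\ref{thm:general}, we transfer a good solution from one size $n$ to every other large size $N$, in three steps.
\begin{enumerate}
\item At size $n$, we rewire a few edges so that the solution looks locally like a Markov chain on a tree (Lemma~\ref{lem:rewire}).
\item We associate a number $\B$ with this chain. A uniform graph carries such a solution with probability at most about $e^{-\B n}$ (Lemma~\ref{lem:first}), so $\B$ must be small.
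\item At size $N$, we plant the chain in a graph whose divergence from uniform is at most about $\B N$ (Lemma~\ref{lem:plant}). By concentration, a uniform graph then has an almost equally good solution.
\end{enumerate}
The first two steps are the new ingredients. The third adapts~\cite{CKPZ,DM} and is proved in Appendix~\ref{app}.

\section{Preliminaries}

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $\|\cdot\|$ for total variation distance. \emph{Divergence} means Kullback--Leibler divergence.

\subsection{Random networks and local objectives}

Fix $d\ge1$ and a positive distribution $q$ on a finite set of \emph{marks}. A \emph{network} $G$ on $[n]$ consists of marks $a_v$ and permutations $\pi_1,\dots,\pi_d$. Under the law $Q_n$, the marks have law $q$, the permutations are uniform, and all are independent.

Put $\mathbb D=\{\pm1,\dots,\pm d\}$ and $\pi_{-i}=\pi_i^{-1}$. Each vertex has an \emph{$i$-port} for each $i\in\mathbb D$. For $i>0$, an edge of \emph{colour} $i$ joins the $i$-port of $v$ to the $(-i)$-port of $\pi_iv$. Loops and parallel edges are allowed. We write $\mathrm{dist}(G,G')$ for the number of marks and edges of $G$ that differ in $G'$. For a random network $G$, let $D(G)$ be the divergence of its law from $Q_n$.

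Let $\sigma$ assign to each vertex a value from a finite set. The \emph{$r$-view} of $v$ records the mark and value of $\pi_{i_k}\cdots\pi_{i_1}v$ for each word with $0\le k\le r$ and $i_{j+1}\ne-i_j$. It is thus a labelling of the ball of radius $r$ in the $2d$-regular tree. Let $L_r(G,\sigma)$ be the empirical distribution of the $r$-views.

\begin{definition}
A \emph{local objective} consists of a finite set $S$ of \emph{spins} and a function $U(G,\sigma)=n\,\phi(L_1(G,\sigma))$ of $\sigma\in S^n$, where $\phi$ is a fixed Lipschitz function. We put $M(G)=\max_\sigma U(G,\sigma)$.
\end{definition}

We use four standard facts.
\begin{itemize}
\item[(F1)] $U$ and $M$ are $O(1)$-Lipschitz with respect to $\mathrm{dist}$. Exposing marks and permutation values one at a time, Azuma's argument gives $\log\E_{Q_n}e^{t(M-\E_{Q_n}M)}=O(t^2n)$ for all real $t$. So $M/n$ is concentrated, and by the variational formula for divergence,
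\[
|\E M(G)-\E_{Q_n}M|=O\big(\sqrt{nD(G)}\big).
\]
Splicing one vertex out of each permutation shows that $\E_{Q_{n+1}}M=\E_{Q_n}M+O(1)$.
\item[(F2)] For every event $\mathcal E$, we have $\Pr(G\in\mathcal E)\log(1/Q_n(\mathcal E))\le D(G)+\log2$.
\item[(F3)] Fix $R$ and $\eps>0$. The $Q_n$-probability that $\eps n$ balls of radius $R$ contain a cycle is $e^{-\Omega(n\log n)}$. Indeed, this requires $m=\Omega(n)$ disjoint short cycles, and the expected number of such families is at most $e^{O(n)}/m!$. By (F2), networks with $D(G)=O(n)$ are locally tree-like with high probability.
\item[(F4)] Suppose that the elements of two $m$-sets have types from a fixed finite set. A uniform bijection between them has a given feasible empirical law $\psi$ of type pairs with probability $\exp(-mI(\psi)+O(\log(m+2)))$. Here $I(\psi)$ is the mutual information of $\psi$.
\end{itemize}

\subsection{Tree models and channels}\label{sec:models}

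A \emph{tree model} consists of a distribution $p$ on a finite set of \emph{labels}, together with a mark $a(w)$ and \emph{symbols} $z_i(w)$, $i\in\mathbb D$, for each label $w$. For $W\sim p$, we require that $a(W)\sim q$ and that $z_i(W)$ and $z_{-i}(W)$ have the same law $p_i$.

A labelling $(W_v)$ gives the $i$-port of $v$ the symbol $z_i(W_v)$. An edge is \emph{consistent} if its two ports have the same symbol. The labelling is \emph{consistent with $G$} if all edges are consistent and $a_v=a(W_v)$ for all $v$.

The \emph{tree law} labels the infinite $2d$-regular tree as follows. The root has law $p$. Independently in each direction, the child across the $i$-port of a vertex labelled $w$ has law $p$ conditioned on $z_{-i}=z_i(w)$. This law does not depend on the root, and the two sides of an edge are independent given its symbol. A consistent labelling of $G$ is \emph{$(R,\eps)$-Markov} if $L_R(G,W)$ is within $\eps$ of the law of the $R$-view under the tree law.

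A \emph{channel family} $\nu=(\nu_i)_{i\in\mathbb D}$ specifies, for each $i$, a noisy observation of a symbol with law $p_i$. We think of this observation as received at an $i$-port. A channel is determined, up to equivalence, by the law of the posterior distribution of its input. We use the following notation.
\begin{itemize}
\item $\nu\preceq\mu$ means that each $\nu_i$ can be simulated from the output of $\mu_i$.
\item $\nu^t$ acts as $\nu$ with probability $t$, and otherwise outputs an erasure.
\item Draw $W\sim p$, and let $x_i$, $i\in\mathbb D$, be conditionally independent outputs of $\nu_i$ on $z_i(W)$. Then $(\T\nu)_{-i}$ is the channel from $z_i(W)$ to $(a(W),(x_k)_{k\ne i})$. Also, $\Iv(\nu)$ is the divergence of the law of $(a(W),(x_i)_{i\in\mathbb D})$ from the product of its $2d+1$ marginals.
\item $\Ie(\nu)=\sum_{i=1}^dI(x_i;x_{-i})$, where now $x_i$ and $x_{-i}$ are conditionally independent outputs of $\nu_i$ and $\nu_{-i}$ on one common symbol.
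\end{itemize}
The maps $\T$, $\Iv$ and $\Ie$ are monotone under $\preceq$, and $\Ie(\nu^t)=t^2\Ie(\nu)$. The difference $\Iv-\Ie$ is a form of the Bethe free energy. Define
\[
\B=\sup\{\Iv(\nu)-\Ie(\nu)\ :\ \nu\preceq\T(\nu^t)\text{ for some }t<1\}.
\]
This number is finite and nonnegative, and depends only on the tree model.

\section{Limits for random MLST instances}

\begin{theorem}\label{thm:complete}
In the model of Definition~\ref{def:model}, there is a constant $\gamma\in(0,\infty)$ with $\E|\OPT-\gamma|\to0$. The same limit holds if the priorities are fixed in advance and their frequencies tend to $\alpha$.
\end{theorem}

In particular, for each $x\in(0,1]$, the cost of a minimum Steiner tree on $\lfloor xn\rfloor$ given vertices of $K_n$ converges to a constant.

\begin{theorem}\label{thm:regular}
Let $d\ge2$, and take the $2d$-regular graph formed by $d$ independent uniform permutations of $[n]$. Draw priorities and cost vectors independently from fixed distributions of finite support. Then $\OPT/n$ converges in probability to a constant.
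\end{theorem}

We derive both from the following result, which is proved in Section~\ref{sec:general}.

\begin{theorem}\label{thm:general}
For every $d$, $q$ and local objective, $M(G)/n$ with $G\sim Q_n$ converges in $L^1$ to a constant.
\end{theorem}

The reduction uses a penalty and sprinkling, as is usual for mean-field problems~\cite{Aldous,Wastlund,AFW}. Let $\OPT^\lambda$ be the optimum after adding a root of priority $\ell$, joined to every vertex at cost $\lambda$ for every rate. Then $\OPT^\lambda\le\OPT+\lambda$. Any vertex can replace its parent edge by a root edge of rate $\ell$. Hence edges with $c_1(e)\ge\lambda$ can be ignored, and deleting one edge or changing one priority changes $\OPT^\lambda$ by at most $\lambda$.

\begin{lemma}\label{lem:penalty}
Suppose that each mark specifies a priority and, for each positive port, either a cost vector or that the edge is absent. Then, under $Q_n$, $\OPT^\lambda/n$ converges in $L^1$ to a constant.
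\end{lemma}

\begin{proof}
Fix an integer $m$ and use spins $(y_v,t_v)\in\{0,\dots,\ell\}\times\{0,\dots,m-1\}$. Charge $v$ nothing if $y_v=P(v)=0$, and charge it $\lambda$ if $y_v<P(v)$. Otherwise charge it the least of $\lambda$ and the costs $c_{y_v}(uv)$ over present edges $uv$ with $y_u\ge y_v$ and $t_u<t_v$. The negative of the total charge is a local objective.

Every spin assignment gives a solution costing at most its charge. Each charged vertex buys the edge attaining its charge, with root edges bought at rate $\ell$. Along the resulting paths, $t$ decreases and the rates do not decrease.

Conversely, take an optimal tree. Let $y_v$ be the largest priority in the subtree of $v$, or $0$ if $v$ is not in the tree. Let $t_v$ be the depth of $v$ plus an offset, modulo $m$. For some offset, at most $n/m$ tree vertices have $t_v=0$. Every other vertex is charged at most the cost of its parent edge.

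So the minimum charge is within $\lambda n/m$ of $\OPT^\lambda$. Apply Theorem~\ref{thm:general} and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Multiply all costs by $n$. We first show that $\OPT^\lambda/n$ converges in $L^1$ to a constant $\gamma_\lambda$. The two ways of choosing priorities can be coupled to differ at $o(n)$ vertices, so we take them independent.

Only edges with $n\xi_e\le\lambda$ matter. Up to $O(1)$ loops and parallel edges in expectation, they form a Poisson$(\lambda n/2)$ number of arcs with independent uniform ends and with $n\xi_e$ uniform in $[0,\lambda]$. Round the costs to multiples of $\eps$, which changes $\OPT^\lambda$ by at most $\eps n$.

Give each arc a uniform colour in $[d]$, where $d$ is large. Delete every arc that has the same tail or the same head as another arc of its colour. This deletes $O(\lambda^2n/d)$ arcs in expectation. Given their numbers, the remaining arcs of the different colours form independent uniform partial permutations.

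The same is true of a network in which each edge is present with probability $\lambda/(2d)$. By nesting the partial permutations, we couple the two graphs to differ in $O(\lambda^2n/d)+o(n)$ edges in expectation. Lemma~\ref{lem:penalty}, with $d\to\infty$ and $\eps\to0$, now gives $\gamma_\lambda$.

It remains to remove the penalty. Under the weights $\xi$, grow a shortest-path forest from a fixed set of $j$ vertices. The step from $i$ to $i+1$ vertices takes expected time $1/(i(n-i))$. Independently of this time, a given outside vertex is still unreached before that step with probability $(n-i)/(n-j)$. Its expected distance from the set is therefore
\[
\frac1{n-j}\sum_{i=j}^{n-1}\frac1i\le\frac{2}{\sqrt{j(n-1)}}.
\]
Summing over $j<k$, any $k$ fixed vertices can be joined with expected weight at most $4\sqrt{k/n}$. In particular $\E\,\OPT\le4\bar bn$.

Write $\xi_e=\min\{\xi'_e/(1-\delta),\,\xi''_e/\delta\}$, where $\xi'_e$ and $\xi''_e$ are independent exponentials of mean $1$. Solve the penalized problem for $\xi'$. Its root has at most $4\bar bn/\lambda+1$ neighbours in expectation. Join these neighbours at rate $\ell$ using $\xi''$, and discard the root. This gives
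\[
\limsup_n\frac{\E\,\OPT}n\le\frac{\gamma_\lambda}{1-\delta}+\frac{8\bar b^{3/2}}{\delta\sqrt\lambda}.
\]
Letting $\lambda\to\infty$ and then $\delta\to0$, the left side is at most $\gamma=\sup_\lambda\gamma_\lambda\le4\bar b$. Together with $\OPT\ge\OPT^\lambda-\lambda$, this gives convergence in $L^1$. Finally, each terminal needs an incident edge, so $\gamma\ge(1-\alpha_0)/2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
With high probability, the graph has a spectral gap bounded away from zero~\cite{Friedman}. Balls then grow exponentially until they contain half of the vertices. So among any $j\ge2$ vertices, two are within distance $O(\log(2n/j))$. It follows that any $k$ vertices can be joined by $O(k\log(2n/k))$ edges.

Apply this to the $O(n/\lambda)$ neighbours of the root in a penalized optimum. For large $\lambda$, we get
\[
\OPT^\lambda-\lambda\le\OPT\le\OPT^\lambda+O\big(n\lambda^{-1}\log\lambda\big).
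\]
Now use Lemma~\ref{lem:penalty} and let $\lambda\to\infty$.
\end{proof}

\section{Convergence for local objectives}\label{sec:general}

Suppose that, along a sequence of sizes $n$, random pairs $(G,\sigma)$ satisfy
\begin{equation}\label{eq:conv}
D(G)=o(n),\qquad L_r(G,\sigma)\to\tau_r\text{ in probability for every }r,
\end{equation}
where the $\tau_r$ are deterministic. For $r\ge1$, the \emph{$r$-view model} is the following tree model. Its labels are the $r$-views, $p=\tau_r$, and $a(w)$ is the mark at the root of $w$. The symbol $z_i(w)$ is the part of $w$ within distance $r-1$ of either end of the edge at the root's $i$-port. We always read this edge from its positive port to its negative port.

The $r$-views $W$ of $(G,\sigma)$ are consistent with $G$. Conversely, if $W$ is consistent with another network $G'$, then $W_v$ is also the $r$-view of $v$ in $(G',\sigma)$. This follows by induction on the length of a word.

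\begin{lemma}[Rewiring]\label{lem:rewire}
Assume \eqref{eq:conv} and let $\delta>0$. After passing to a subsequence, there is $r\ge1$ with the following property. For all $R$ and $\eps>0$, there are random networks $G'$, consistent with the $r$-views $W$ of $(G,\sigma)$, such that for large $n$:
\begin{enumerate}
\item[(a)] $\E\,\mathrm{dist}(G,G')\le\delta n$;
\item[(b)] $H(G',\sigma)\ge H(G,\sigma)-\delta n$;
\item[(c)] with probability $1-o(1)$, $W$ is an $(R,\eps)$-Markov labelling of $G'$ for the $r$-view model.
\end{enumerate}
\end{lemma}

It is essential that $r$ does not depend on $R$ or $\eps$.

\begin{lemma}[First moment]\label{lem:first}
For every tree model and $\eta>0$, there are $R$ and $\eps>0$ such that, for large $n$,
\[
Q_n\big(G\text{ has an $(R,\eps)$-Markov labelling}\big)\le e^{-n(\B-\eta)}.
\]
\end{lemma}

\begin{lemma}[Planting]\label{lem:plant}
For every tree model there is an integer $N_0$ with the following property. Let $0<s<1$, and let $N\to\infty$ through multiples of $N_0$. There are random networks $G$ on $[N]$ with $D(G)\le(\B+o(1))N$, and labels $W$ with $a_v=a(W_v)$ and empirical law $p+o(1)$, such that at most $(1-s)dN$ edges are inconsistent in expectation.
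\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By (F1), it suffices to show that $\E_{Q_n}M/n$ converges. Restrict $n$ to a sequence along which it tends to its upper limit $m^*$. Fix $\beta>0$. Draw $G\sim Q_n$, and then draw $\sigma$ with probability $e^{\beta U(G,\sigma)}/Z(G)$.

The vector $(L_r(G,\sigma))_r$ lies in a compact metric space. Pass to a subsequence on which its law converges, and choose $\tau$ in the support of the limit. Condition on the vector lying in a neighbourhood of $\tau$ that shrinks so slowly that its probability is at least $1/n$. The conditioned law has divergence at most $\log n$ from the original one. By the chain rule,
\begin{equation}\label{eq:gibbs}
D(G)\le\log n,\qquad H(\sigma\mid G)\ge\E\log Z(G)-\beta\,\E U(G,\sigma)-\log n.
\end{equation}
Thus \eqref{eq:conv} holds. Since $\log Z\ge\beta M$, we also obtain from \eqref{eq:gibbs} and (F1) that
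\[
\phi(\tau_1)\ge m^*-\beta^{-1}\log|S|.
\]

Fix $\delta>0$ and take $r$ from Lemma~\ref{lem:rewire}. Let $\B$ belong to the $r$-view model. For $\eta>0$, take $R$ and $\eps$ from Lemma~\ref{lem:first}, and then take $G'$ from Lemma~\ref{lem:rewire}. The views are unchanged, so $U(G',\sigma)=U(G,\sigma)$. The Gibbs variational inequality, (a) and \eqref{eq:gibbs} give
\[
H(\sigma\mid G')\le\E\log Z(G')-\beta\,\E U(G',\sigma)\le H(\sigma\mid G)+C\beta\delta n+\log n,
\]
where $C$ depends only on $d$ and the objective. The marks of $G$ and $G'$ agree, so $D(G')-D(G)=H(G)-H(G')$. Using (b), we get
\[
D(G')\le(1+C\beta)\delta n+2\log n.
\]
On the other hand, (c), Lemma~\ref{lem:first} and (F2) give $D(G')\ge(\B-\eta-o(1))n$. As $\eta$ is arbitrary,
\[
\B\le(1+C\beta)\delta.
\]

This inequality no longer involves $n$. Apply Lemma~\ref{lem:plant}, and give each vertex the spin at the root of its label. If all edges at a vertex are consistent, its $1$-view is the restriction of its label. So the planted network has $\E M/N\ge\phi(\tau_1)-O(1-s)-o(1)$. By (F1),
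\[
\liminf_{N\to\infty}\frac{\E_{Q_N}M}N\ge m^*-\frac{\log|S|}\beta-O(1-s)-O\big(\sqrt{(1+C\beta)\delta}\big).
\]
The implied constants do not depend on $r$. The last part of (F1) extends this bound from multiples of $N_0$ to all $N$. Let $s\to1$, then $\delta\to0$, and then $\beta\to\infty$.
\end{proof}

\section{Rewiring}

We rebuild the network in small batches, making the two sides of each new edge independent given its symbol. The number of changes is bounded by an entropy gap, in the spirit of Marton's transportation inequality~\cite{Marton}.

\begin{proof}[Proof of Lemma~\ref{lem:rewire}]
\emph{Choice of $r$.} Let $\mathcal S_{n,r}$ be the set of all pairs $(G,\sigma)$ on $[n]$ with $\|L_r(G,\sigma)-\tau_r\|\le1/r$. Pass to a subsequence on which
\[
f_r=\lim_n\frac1n\log\frac{|\mathcal S_{n,r}|}{n!^d}
\]
exists for every $r$. These numbers, which are analogous to those in~\cite{Bowen}, are nonincreasing in $r$. They are nonnegative by \eqref{eq:conv} and (F2). Fix a small $\eta>0$, depending only on $\delta$ and $d$, and choose $r$ with $f_r\le\inf_kf_k+\eta$.

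For comparison, let $(\tilde G,\tilde\sigma)$ be uniform on $\mathcal S_{n,r_n}$. Let $r_n\to\infty$ so slowly that this pair has entropy at least $d\log n!+n\inf_kf_k-o(n)$. It has the same limits $\tau_k$, and $D(\tilde G)=O(n)$. Let $\tilde W$ be its $r$-views.

Let $\Delta$ be the conditional divergence of $\tilde G$, given $\tilde W$, from a uniform network consistent with $\tilde W$. Replacing $\tilde G$ by such a uniform network increases the entropy of the pair by exactly $\Delta$, and the result lies in $\mathcal S_{n,r}$. Hence
\begin{equation}\label{eq:gap}
\Delta\le\eta n+o(n).
\end{equation}

\emph{The procedure.} Fix $R$, $\eps$ and a large integer $J$. Give each edge an independent uniform \emph{batch} in $[J]$, shared by its two ports. Process the batches in increasing order. In round $j$, the \emph{type} of a port is the labelled ball of radius $2R$ around its vertex, in the graph formed by the batches already rewired.

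Split batch $j$ into \emph{groups} by colour and symbol. Consider a group with $m$ edges, of which $c(t,t')$ join a positive port of type $t$ to a negative port of type $t'$. By a fixed rule, choose a nonnegative integer matrix $c^*$ with the same row and column sums as $c$ and with
\[
|c^*(t,t')-c(t,\cdot)\,c(\cdot,t')/m|\le1.
\]
Such a matrix exists by integrality of the transportation polytope. For each $(t,t')$, delete $(c-c^*)_+(t,t')$ uniformly chosen edges with these types. Rematch the freed ports uniformly, subject to the new counts being $c^*$. Write $f$ for the number of edges deleted from the group. The final network $G'$ is consistent with $W$.

\emph{The procedure is local.} After each round, the union of the input and the rewired batches converges locally in probability, with all its labels, to a law on trees determined by $\tau$. Before the first round, this follows from convergence of the views and (F3).

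For the induction step, types are local functions, so all counts divided by $n$ converge. A round can be carried out by choosing uniform subsets of prescribed sizes within classes of edges or ports, and then uniform bijections between classes. Explore a bounded neighbourhood of one or two random vertices. With high probability, the exploration meets no class of size $o(n)$. Each new edge leads to an almost uniform port of its class, far from the part already explored. So the explored neighbourhoods are asymptotically independent trees, with a law determined by the previous limit.

In particular, the expected fraction $\theta=\E\sum f/(dn)$ of deleted edges has the same limit on input $(G,W)$ as on input $(\tilde G,\tilde W)$.

\emph{Proof of (a).} Run the procedure on $(\tilde G,\tilde W)$. Condition on $\tilde W$, on the batches of all ports, and on the first $j-1$ rounds. The types in round $j$ are now fixed. In a uniform consistent network, the groups of batch $j$ would be independent uniform bijections. By (F4), the conditional divergence of batch $j$ from this law is at least $\E\sum mI(c/m)-O(\log n)$, where the sum is over its groups.

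Summing over $j$ and using the chain rule, we get $\E\sum mI(c/m)\le\Delta+O(\log n)$, with the sum now over all groups. Pinsker's inequality gives $f\le m\sqrt{I(c/m)/2}+O(1)$. By Cauchy--Schwarz and \eqref{eq:gap},
\[
\theta\le\sqrt\eta+o(1).
\]
By locality, this also holds for $(G,W)$. It gives (a) for small $\eta$, whatever $R$ and $J$ are.

\emph{Proof of (b).} Let $\mathbf j$ record the batches of the ports, and let $F$ be the set of freed ports. All entropies in this paragraph are conditional on $W$. We have $H(G,\mathbf j)=H(G)+dn\log J$ and $H(G',\mathbf j)\le H(G')+dn\log J$. Expanding $H(G,G',F,\mathbf j)$ in two ways gives
\[
H(G')-H(G)\ge H(F,G'\mid G,\mathbf j)-H(F,G\mid G',\mathbf j).
\]
The last entropy is at most $\E\sum[\log\binom mf+\log f!]+O(\log n)$. In each group, the rematched edges have type law $(c^*-c)_+/f$. Up to rounding, this is at most $m/f$ times a product law, so its mutual information is at most $\log(m/f)$. By (F4), applied round by round,
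\[
H(F,G'\mid G,\mathbf j)\ge\E\sum[\log f!-f\log(m/f)]-O(\log n).
\]
Both $\log\binom mf$ and $f\log(m/f)$ are at most $m\,h_2(f/m)$, where $h_2$ is the binary entropy. By concavity, the total loss is at most $2dn\,h_2(\theta)+O(\log n)$.

The pairs $(G,\sigma)$ and $(G,W)$ determine each other, as do $(G',\sigma)$ and $(G',W)$. So (b) follows for small $\eta$.

\emph{Proof of (c).} Let $\psi_j$ be the limiting law of the labelled ball of radius $R$ in the graph formed by the first $j$ rewired batches. Fix $\zeta>0$ and consider $j\le(1-\zeta)J$. Constants below may depend on $R$, $\zeta$ and the tree model, but not on $J$.

Given the earlier rounds, each unprocessed edge is in batch $j$ independently with probability $1/(J-j+1)$. So only an $O(J^{-2})$ fraction of the balls acquire two or more edges in round $j$. Within each group, the rewired pairs of types have a product law in the limit. A type of radius $2R$ determines every ball of radius $R$ that contains its vertex. Therefore
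\begin{equation}\label{eq:ode}
\psi_j=\psi_{j-1}+\frac{\Phi_j(\psi_{j-1})}{J-j+1}+O(J^{-2}).
\end{equation}
Here $\Phi_j(\psi)$ is defined by drawing a ball from $\psi$ and summing, over its unused ports, the change in law caused by attaching a second ball there and truncating. At an $i$-port with symbol $z$, the second ball is drawn independently from $\psi$, conditioned on its root's $(-i)$-port being unused and having symbol $z$. This event has the known probability $(1-\frac{j-1}J)p_i(z)$. So $\Phi_j$ is a quadratic map with bounded coefficients.

The tree law, with each edge kept with probability $j/J$, also satisfies \eqref{eq:ode}, because the two sides of an edge are independent given its symbol. The two sequences agree at $j=0$. Their distances $e_j$ thus satisfy $e_j\le(1+O(1/J))e_{j-1}+O(J^{-2})$, which gives $e_j=O(1/J)$.

The remaining batches affect at most a fraction $C'(\zeta+1/J)$ of the balls, where $C'$ depends only on $d$ and $R$. Choosing $\zeta$ small and then $J$ large proves (c).
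\end{proof}

\section{The first-moment bound}

From a Markov labelling we construct a message at every port. Each port will be able to predict the message at its partner, using only edges of earlier batches. A uniform network is unlikely to admit messages with this property.

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Fix $\nu$ and $t_0<1$ with $\nu\preceq\T(\nu^{t_0})$ and $\Iv(\nu)-\Ie(\nu)\ge\B-\eta/2$. Choose $J\ge2$ with $(1-1/J)^2\ge t_0$, and let $\rho>0$ be small. Constants in $O(\cdot)$ depend only on the tree model.

\emph{Step 1: a finite channel.} We round $\nu$ upwards, as is done for polar codes~\cite{TV}. On input $z$, let $o$ be the posterior produced by $\nu_i$. Let $\lfloor o\rfloor$ be $o$ with each coordinate rounded down to a multiple of $\rho$. The channel $\mu_i$ outputs $\lfloor o\rfloor$ with probability $\lfloor o\rfloor(z)/o(z)$, and otherwise outputs $z$ itself.

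Given either kind of output, $o$ and $z$ are independent. Hence $\nu\preceq\mu$. The output alphabet has size $\rho^{-O(1)}$, and the output differs from $\lfloor o\rfloor$ with probability $O(\rho)$. Fano's inequality gives $\Ie(\mu)\le\Ie(\nu)+O(\rho\log(1/\rho))$. Therefore
\begin{equation}\label{eq:mu}
\Iv(\mu)-\Ie(\mu)\ge\B-\eta/2-O(\rho\log(1/\rho)).
\end{equation}

\emph{Step 2: explorations.} Work on the infinite tree under the tree law. Give each edge an independent uniform batch in $[J]$. Fix a depth $k$ and a number $t\in[1-1/J,1]$.

Let $h$ be an $i$-port of batch $j$. In the \emph{exploration from $h$}, the other ports at its vertex have depth $1$. A port of depth $m$ is treated as follows.
\begin{itemize}
\item It is \emph{erased} if its batch is $j$. Otherwise it is erased by an independent coin with probability $1-t$.
\item If it is not erased, it is a \emph{leaf} when its batch exceeds $j$ or $m=k$.
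\item In the remaining case we cross its edge. The other ports at the vertex reached have depth $m+1$.
\end{itemize}
Suppose that the leaves carry conditionally independent outputs of $\mu$ on their symbols. The \emph{data} are these outputs, the shape of the exploration, and the marks of its vertices. Let $o$ be the posterior of the symbol $z$ of $h$ given the data.

Each port escapes erasure with probability at least $t_0$. By induction from depth $k$ towards $h$, using $\nu\preceq\mu$ and $\nu\preceq\T(\nu^{t_0})$, the channel from $z$ to $o$ can simulate $\nu_{-i}$.

\emph{Step 3: the deepest leaves hardly matter.} We differentiate in the erasure rate, as in the area theorems of coding theory~\cite{MMU}. For a non-erased port $g$ of the exploration, let $o^g$ be the posterior obtained if $g$ is erased as well. Put
\[
\chi_m=\E\sum_{g\text{ of depth }m}\|o-o^g\|_2^2,\qquad A(t)=\E\|o\|_2^2\in[0,1].
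\]
Given the batches and coins, $o^g$ is a conditional expectation of $o$. Russo's formula therefore gives $tA'(t)=\sum_{m\le k}\chi_m$. By the mean value theorem, we can choose $t\in[1-1/J,1]$ with $A'(t)\le J$. Then $\chi_m\le J/k$ for some $m$.

Let $\mathcal F$ consist of the shape of the exploration down to the ports of depth $m$, the labels of the vertices in that part, and the outputs at leaves of depth less than $m$. Given $\mathcal F$, the data behind distinct ports of depth $m$ are independent. Since $o^g$ does not use the data behind $g$, the Efron--Stein inequality gives
\[
\E\|o-\E[o\mid\mathcal F]\|_2^2\le\chi_m\le J/k.
\]
Now replace the outputs at depth $k$ by another set with the same conditional law, and let $o'$ be the resulting posterior. The pairs $(\mathcal F,o)$ and $(\mathcal F,o')$ have the same law, so $\E\|o-o'\|_2^2\le4J/k$.

Take $k\ge4J\rho^{-4}$. Averaging over shifts, we find a grid of mesh $\rho$ for which $o$ and $o'$ lie in different cells with probability $O(\rho)$. Write $[o]$ for the cell of $o$. The number $t$ and the grid may depend on $(i,j)$.

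By Steps 1 and 2, some randomized function of $o$ has a joint law with $z$ that is within $O(\rho)$ of that of $\mu_{-i}$. Apply this function to a fresh sample from the law of $o$ given $[o]$. This changes the joint law by $O(\rho)$, since $\Pr(z\mid o)=o(z)$ varies by at most $\rho$ within a cell. We obtain a function $\Gamma([o],\omega)$ of the cell and an independent seed $\omega$ that simulates $\mu_{-i}$ with error $O(\rho)$.

\emph{Step 4: messages and predictions.} We define a message $x_{h'}$ at each port $h'$, in \emph{decreasing} order of batches. Let $h$ be the partner of $h'$. We maintain two properties.
\begin{enumerate}
\item[(i)] Given the batch and symbol of the edge, $x_{h'}$ has exactly the law of an output of $\mu$.
\item[(ii)] $x_{h'}$ depends only on labels, batches and independent seeds on the side of $h$, within bounded distance.
\end{enumerate}
Run the exploration from $h$, with its own coins. Leaves of depth less than $k$ have later batches, so their messages are already defined, and we use these as their outputs. At depth $k$, draw fresh outputs of $\mu$.

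The subtrees behind distinct leaves are disjoint from each other and from the exploration. By (i), (ii) and the Markov property, the leaf outputs have the law assumed in Step 2. Compute $\Gamma([o],\omega)$. Using $z$ and a further seed, alter it with probability $O(\rho)$ so that (i) holds exactly. The result is $x_{h'}$.

Once all messages are defined, repeat the exploration from $h$ with the same coins, this time using the actual messages at \emph{all} leaves. Let $o'$ be the posterior, and define the \emph{prediction} $\hat x_h=\Gamma([o'],\omega)$. By (i) and (ii), these leaf outputs also have the law assumed in Step 2. So Step 3 gives
\[
\Pr(\hat x_h\ne x_{h'})=O(\rho).
\]
Call the coins and $\omega$ the \emph{public seeds} of $h$. The prediction $\hat x_h$ does not use the labels. It is a function of the marks, the messages, the batches of ports, the public seeds, and the edges whose batch is earlier than that of $h$.

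By (i) and (ii), the mark and the $2d$ messages at a vertex have the joint law that defines $\Iv(\mu)$. In each batch, the two messages on an edge have the joint law that defines $\Ie(\mu)$.

\emph{Step 5: counting.} Give a finite network independent batches and public seeds. Any assignment $x$ of messages then defines predictions, by exploring along non-backtracking walks and using a default value on data of probability zero. Call $x$ \emph{good} if the following hold.
\begin{itemize}
\item The empirical law of the mark and messages at a vertex is close to its law on the tree.
\item For each colour and batch, the empirical law of the two messages on an edge is close to its law on the tree, and the fraction of wrong predictions is $O(\rho)$.
\end{itemize}
Here ``close'' means close enough that all the entropies below change by at most $\rho$.

The construction in Step 4 has bounded radius. Choose $R$ larger than this radius, and choose $\eps$ sufficiently small. Suppose that $G$ has an $(R,\eps)$-Markov labelling and that at most $\eps n$ of its balls of radius $R$ contain a cycle. Run the construction on $G$, with arbitrary messages at exceptional ports. Distant ports use independent randomness, so Chebyshev's inequality shows that the result is good with probability $1-o(1)$. By (F3), it now suffices to bound the probability that a good $x$ exists when $G\sim Q_n$.

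Condition on the marks, the public seeds and the batches of all ports. The edges of each colour and batch then form independent uniform bijections. Let $\Sigma$ be the sum of the output entropies of the channels $\mu_i$, $i\in\mathbb D$. The number of assignments $x$ that satisfy the vertex condition is at most
\[
\exp\big(n[\Sigma-\Iv(\mu)+O(\rho)]\big).
\]

Fix such an $x$, and expose the batches in \emph{increasing} order. Before batch $j$ is exposed, both $x_h$ and $\hat x_h$ are known at each of its ports. For a random edge $hh'$ of a given colour in this batch, put
\[
X=(x_{h'},x_h),\qquad X_1=(\hat x_h,x_h),\qquad X_2=(x_{h'},\hat x_{h'}).
\]
If $x$ is good, then Fano's inequality gives
\[
I(X_1;X_2)\ge H(X)-H(X\mid X_1)-H(X\mid X_2)\ge H(X)-O(\rho\log(1/\rho)).
\]
Apply (F4), with $X_1$ and $X_2$ as the types of the two ports, and multiply over colours and batches. The probability that $x$ is good is at most
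\[
\exp\big(-n[\Sigma-\Ie(\mu)-O(\rho\log(1/\rho))]\big).
\]
The union bound and \eqref{eq:mu} prove the lemma when $\rho$ is small enough.
\end{proof}

\section{Conclusion}

In the two random models considered here, the optimal multi-level Steiner tree has a limiting cost when each priority has a fixed frequency. This includes the classical Steiner tree with a linear number of terminals. The proof uses little about Steiner trees beyond their approximation by a local objective. For example, Theorem~\ref{thm:general} also gives a limit for minimum bisection in the permutation model, since imbalance can be penalized by a Lipschitz term.

The argument gives neither the values of the constants nor a rate of convergence. It would be interesting to compute $\gamma$, and to decide whether the Kruskal-based algorithm of~\cite{Ahmed} has a limiting ratio to it. We also do not know whether any polynomial-time algorithm attains $\gamma$.

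\begin{thebibliography}{99}\small
\bibitem{Ahmed} R.~Ahmed, F.~Darabi Sahneh, K.~Hamm, S.~Kobourov, R.~Spence. Kruskal-based approximation algorithm for the multi-level Steiner tree problem. arXiv:2002.06421, 2020.
\bibitem{ASS} M.~Aizenman, R.~Sims, S.~Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B} 68, 2003.
\bibitem{Aldous} D.~Aldous. Asymptotics in the random assignment problem. \emph{Probab. Theory Related Fields} 93, 1992.
\bibitem{AFW} O.~Angel, A.~Flaxman, D.~Wilson. A sharp threshold for minimum bounded-depth and bounded-diameter spanning trees and Steiner trees in random networks. \emph{Combinatorica} 32, 2012.
\bibitem{BBS} \'A.~Backhausz, C.~Bordenave, B.~Szegedy. Typicality and entropy of processes on infinite trees. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 58, 2022.
\bibitem{BS} \'A.~Backhausz, B.~Szegedy. On large-girth regular graphs and random processes on trees. \emph{Random Structures Algorithms} 53, 2018.
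\bibitem{Bayati} M.~Bayati, C.~Borgs, A.~Braunstein, J.~Chayes, A.~Ramezanpour, R.~Zecchina. Statistical mechanics of Steiner trees. \emph{Phys. Rev. Lett.} 101, 2008.
\bibitem{BGT} M.~Bayati, D.~Gamarnik, P.~Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. \emph{Ann. Probab.} 41, 2013.
\bibitem{BGRS} B.~Bollob\'as, D.~Gamarnik, O.~Riordan, B.~Sudakov. On the value of a random minimum weight Steiner tree. \emph{Combinatorica} 24, 2004.
\bibitem{Bowen} L.~Bowen. The ergodic theory of free group actions: entropy and the $f$-invariant. \emph{Groups Geom. Dyn.} 4, 2010.
\bibitem{CNS} M.~Charikar, J.~Naor, B.~Schieber. Resource optimization in QoS multicast routing of real-time multimedia. \emph{IEEE/ACM Trans. Netw.} 12, 2004.
\bibitem{CGNS} J.~Chuzhoy, A.~Gupta, J.~Naor, A.~Sinha. On the approximability of some network design problems. \emph{ACM Trans. Algorithms} 4, 2008.
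\bibitem{CKPZ} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins, L.~Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Adv. Math.} 333, 2018.
\bibitem{DG} A.~Davidson, A.~Ganesh. Maximal Steiner trees in the stochastic mean-field model of distance. arXiv:1507.04282, 2015.
\bibitem{DM} T.~Dominguez, J.-C.~Mourrat. Critical point representation of the mutual information in the sparse stochastic block model. Preprint, 2024.
\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.
\bibitem{Frieze} A.~Frieze. On the value of a random minimum spanning tree problem. \emph{Discrete Appl. Math.} 10, 1985.
\bibitem{HLS} H.~Hatami, L.~Lov\'asz, B.~Szegedy. Limits of locally-globally convergent graph sequences. \emph{Geom. Funct. Anal.} 24, 2014.
\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.
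\bibitem{MMU} C.~M\'easson, A.~Montanari, R.~Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{Salez} J.~Salez. The interpolation method for random graphs with prescribed degrees. \emph{Combin. Probab. Comput.} 25, 2016.
\bibitem{TV} I.~Tal, A.~Vardy. How to construct polar codes. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{Wastlund} J.~W\"astlund. Replica symmetry of the minimum matching. \emph{Ann. of Math.} 175, 2012.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:plant}}\label{app}

\begin{proof}
\emph{The planted network.} Discard labels of probability zero. A vector of label counts is \emph{balanced} if each symbol occurs equally often at $i$-ports and at $(-i)$-ports. These are linear equations with integer coefficients, and $p$ satisfies them. So there is $N_0$ such that, for all large multiples $N$ of $N_0$, some balanced integer vector with sum $N$ equals $Np+O(1)$.

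Assign these labels to $[N]$ in uniformly random order, and choose a uniform consistent network. We call this the \emph{planted} law, and we call $Q_N$ the \emph{null} law.

Keep the marks, and keep each edge independently with probability $s$. Let $K(N)$ be the divergence between the results under the two laws. By (F4), $K(N)=O(N)$. Completing the kept edges uniformly to permutations gives a network $G$ with $D(G)\le K(N)$, in which only the added edges can be inconsistent.

Let $k_0$ be the least multiple of $N_0$ that is at least $sN$. We will prove that
\begin{equation}\label{eq:rec}
K(N)\le K(k_0)+(1-s)N\B+o(N).
\end{equation}
Dividing by $N$ then gives $\limsup K(N)/N\le\B$, as required.

\emph{A path of observations.} Give each port an independent uniform number in $[0,1]$. For parameters $(k,t)$, a port is \emph{active} if its vertex is in $[k]$ and its number is at most $t$. The observation $\Ob(k,t)$ consists of the marks on $[k]$, the set of active ports, and the edges with both ports active. An active port with no observed edge is \emph{waiting}. Let $K(k,t)$ be the divergence between the planted and null laws of $\Ob(k,t)$.

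Put $t_k=\sqrt{k_0/k}$. Since $t_N^2\ge s$, data processing gives $K(N)\le K(N,t_N)$.

At the other end, $K(k_0,1)=K(k_0)+o(N)$. Indeed, both quantities concern partial networks on $k_0$ vertices. Under either planted law, the labelled network is uniform given its label counts and its numbers of edges of each colour and symbol. These counts differ between the two laws by $O(\sqrt N)$ in expectation. Couple the labels, and then nest the partial matchings on the vertices whose labels agree. The two networks now differ in $O(\sqrt N)$ marks and edges in expectation, so their entropies differ by $O(\sqrt N\log N)$. The same bound holds for their expected null log-likelihoods, since both null laws are uniform given the marks and the binomial or hypergeometric edge counts.

It remains to bound the increments $K(k+1,t_{k+1})-K(k,t_k)$. We show that they are bounded above by a constant, and that their upper limit is at most $\B$ whenever $k/N$ tends to a point of $(s,1)$. Summing then gives \eqref{eq:rec}.

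\emph{Pinning.} Add to every observation the labels of the first $m$ vertices, where $m$ is uniform in $\{0,\dots,\lfloor\sqrt N\rfloor\}$. Under the null law, draw these labels from $p$ given the marks. This changes each $K(k,t)$ by $O(\sqrt N)$, so we may work with the modified observations.

Let $H_m$ be the conditional entropy of an unpinned label in $[k]$ when $m$ labels are pinned. By exchangeability, the joint posterior of $l$ unpinned labels has expected divergence $\sum_{j<l}(H_m-H_{m+j})$ from the product of its marginals. The average of this over $m$ is $O(l^2/\sqrt N)$. Thus the labels of any bounded number of random vertices of $[k]$ are asymptotically independent given the observation. The same holds for vertices drawn from observable subsets of linear size.

\emph{One activation.} Write $\Ob=\Ob(k,t_{k+1})$. Let $t=\lim t_k$, and let $\kappa=\lim t_kk/N$ be the fraction of ports that are active. Then $\kappa\le\sqrt s$ and $t\kappa=s$.

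Given $\Ob$ and all labels, the partner of a waiting port is uniform among the inactive opposite ports with its symbol. Under the null law, it is uniform among all inactive opposite ports. Suppose that we activate an $i$-port $h$. The outcome that joins it to a given waiting port $g$ has likelihood ratio
\begin{equation}\label{eq:lr}
(1+o(1))\,\frac{\mathbf 1[z_h=z_g]}{p_i(z_h)}.
\end{equation}
Under both laws, $h$ is left waiting with probability $1-\kappa+o(1)$.

These estimates hold unless some count of labels or ports deviates from its mean by $N^{2/3}$, which has probability $e^{-N^{\Omega(1)}}$. One activation always has likelihood ratio at most $N$, so this event contributes $o(1)$ to the divergences below.

Let $\nu_{-i}$ be the empirical law, over waiting $i$-ports, of the posterior of the port's symbol given $\Ob$. Define $\nu'_{-i}$ likewise from the inactive $i$-ports on $[k]$. Pass to a subsequence on which the random pair $(\nu,\nu')$ converges in law, and use the same letters for the limit. Symbol frequencies concentrate, so the limiting laws $\nu_i$ and $\nu'_i$ have mean $p_i$. They therefore define channel families.

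\emph{Adding a vertex.} Pass from $\Ob$ to $\Ob^+=\Ob(k+1,t_{k+1})$. Given $\Ob$ and the labels on $[k]$, the new label has law $p+o(1)$. Under the null law, each new port is joined to a uniform waiting port with probability $s+o(1)$, asymptotically independently.

Suppose that the new vertex has mark $a$, and that each of its joined $i$-ports meets a port with posterior $o_i$. By \eqref{eq:lr} and pinning, the likelihood ratio given $\Ob$ is
\begin{equation}\label{eq:vertex}
\sum_{w:\,a(w)=a}\frac{p(w)}{q(a)}\prod_{i\text{ joined}}\frac{o_i(z_i(w))}{p_i(z_i(w))},
\end{equation}
up to an error that tends to zero in probability. This is the density that defines $\Iv(\nu^s)$. The ratio is bounded outside the exceptional event, and $x\log x$ is continuous. Hence
\[
K(k+1,t_{k+1})-K(k,t_{k+1})\to\E\,\Iv(\nu^s).
\]
The bound on the ratio holds for all $k_0\le k<N$. Since $K(k,t)$ is nondecreasing in $t$, this also gives the constant upper bound on the increments.

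\emph{The fixed point.} By \eqref{eq:lr} and pinning for $2d+1$ vertices, passing from $\Ob$ to $\Ob^+$ changes the posterior at a random old port by $o(1)$ in probability. So the empirical laws computed from $\Ob^+$ converge, jointly with those from $\Ob$, to the same pair $(\nu,\nu')$.

Condition on the $i$-port of vertex $k+1$ being waiting. Its posterior is obtained by grouping the terms of \eqref{eq:vertex} according to $z_i(w)$ and normalizing. Small normalizers have small planted probability, so we may pass to the limit. Given $(\nu,\nu')$, this posterior therefore has limiting law $(\T(\nu^s))_{-i}$.

Vertex $k+1$ is exchangeable with the other unpinned vertices of $[k+1]$, and the fraction of waiting ports concentrates. So the same conditional law is also $\nu_{-i}$. Repeating the argument for an inactive port, we conclude that almost surely
\[
\nu=\nu'=\T(\nu^s).
\]

\emph{Adding edges.} Now pass from $\Ob$ to $\Ob(k,t_k)$. For each $i\in\mathbb D$, this activates uniformly chosen inactive $i$-ports on $[k]$. Their number is asymptotically Poisson with mean $\lim k(t_k-t_{k+1})=t/2$, and each is joined with probability $\kappa+o(1)$.

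By \eqref{eq:lr} and pinning, the likelihood ratio asymptotically factors over the new edges. An edge whose ports have posteriors $o$ and $o'$ contributes $\sum_zo(z)o'(z)/p_i(z)$. Each colour receives $t\kappa=s$ new edges on average, and $\nu'=\nu$. Truncating the number of activations and then removing the truncation, we obtain
\[
\liminf\big(K(k,t_k)-K(k,t_{k+1})\big)\ge s\,\E\,\Ie(\nu).
\]

The upper limit of the increment is thus at most $\E[\Iv(\nu^s)-s\Ie(\nu)]$. Put $\mu=\nu^{\sqrt s}$. Then $\mu\preceq\nu=\T(\mu^{\sqrt s})$, so $\mu$ is admissible in the definition of $\B$. Moreover, $\Iv(\mu)\ge\Iv(\nu^s)$ and $\Ie(\mu)=s\Ie(\nu)$. Hence the upper limit is at most $\B$, which proves \eqref{eq:rec}.
\end{proof}

\end{document}
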